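# Critical Hölder exponents for the generic stability of the solution sets of set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the stability of the whole minimal solution set of a set optimization problem with a compact feasible set in $\mathbb R^m$ and a continuous compact-valued objective mapping. Without any convexity, we prove that adding almost any member of an $(m+1)$-parameter family of quadratic terms makes this set Hölder stable, with every exponent below $1/(m+2)$, under simultaneous perturbations of the objective mapping, the feasible set and the tolerance. For convex Lipschitz problems with an image space of dimension at least two, almost every member of a suitable finite-dimensional family of Minkowski-affine terms gives every exponent below $1/(m+1)$ and makes all weak minimal solutions minimal. Painlevé–Kuratowski convergence and extended well-posedness follow for bounded sequences of compact feasible sets. We also show that neither exponent can be increased in its class of problems.

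**Keywords** Set optimization problem · Painlevé–Kuratowski convergence · Extended well-posedness · Generic stability · Hölder exponent

**Mathematical Subject Classifications** 49J53 · 49K40 · 90C29 · 90C31

## 1 Introduction

A basic question in set optimization is whether the solution set of a problem is approximated by the solution sets of nearby problems. Gutiérrez et al. (2016) and Karuna and Lalitha (2019) studied this question by means of set convergence. Xu and Li (2014) and Han and Huang (2017) gave conditions for the semicontinuity of solution mappings. Han et al. (2020) proved that continuity suffices for the upper Painlevé–Kuratowski convergence of weak approximate solution sets. For a vanishing tolerance, they also obtained lower convergence, the convergence of minimal solution sets and extended well-posedness, assuming a convex feasible set and a strictly natural quasi $C$-convex objective mapping. Recently, Han (2026) derived an asymptotic error bound for weak solutions from a gap function. These results give no rates. Moreover, strictness fails even for linear problems, and it cannot simply be omitted (see Example 2.1).

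In scalar optimization, such hypotheses can be avoided by proving well-posedness for most problems; see Stegall (1978) and Ioffe et al. (2004). In vector optimization, Yu (1992) proved the stability of weak efficient sets for a residual set of problems, and Rocca (2021) proved that well-posedness at some efficient point is a residual property of cone-convex problems. Hamada et al. (2020) treated almost all linear perturbations of smooth strongly convex problems. We know of no published result that gives a generic rate of stability for the whole solution set of a set optimization problem.

The first aim of this paper is to prove such a result without convexity or smoothness. Let $D\subseteq\mathbb R^m$ be compact, let $F$ be continuous with compact values, and let $e$ be an interior point of the ordering cone. We show that, for almost every $(\lambda,v)$, the solution set of the *tilted* objective
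$$F(x)+(\lambda\|x\|^2+\langle v,x\rangle)e$$
is Hölder stable with every exponent below $1/(m+2)$ (Theorem 3.1). The exponent is independent of the image space and the cone. When the image space is $\mathbb R^{2m+2}$ with its usual order, no random tilt $q(x)e$ with $q$ bounded in $C^2$ can guarantee an exponent above $1/(m+2)$ (Theorem 5.1).

The second aim concerns convex problems. Here a positive quadratic term would merely restore strict convexity, so the real question is whether a generic *linear* term suffices. For convex Lipschitz problems with an image space of dimension at least two, we show that it does if linearity is understood in the sense of Minkowski addition. Suitable finite-dimensional families of such terms give, almost everywhere, every exponent below $1/(m+1)$ (Theorem 4.1) and the equality of the minimal and weak minimal solution sets (Theorem 4.2). No exponent above $1/(m+1)$ can be guaranteed (Theorem 5.2). At the two critical exponents our estimates contain a logarithmic factor, and we do not decide whether it is necessary.

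The proofs attach a number to each small piece of the feasible set and show that it is rarely close to a critical value. This is in the spirit of the isolation arguments of Mulmuley et al. (1987) and Beier and Vöcking (2006). The use of a squared distance to isolate a point is familiar from Borwein and Preiss (1987). In the convex case we also use a covering argument from embedding theory (Sauer et al. 1991) and the theorem of Ewald et al. (1970) and Zalgaller (1972) on segments in the boundary of a convex body.

Section 2 collects definitions and lemmas. Section 3 treats continuous problems, and Sect. 4 treats convex problems. In Sect. 5, we prove the optimality of the two exponents.

## 2 Preliminaries

Let $X=\mathbb R^m$ and $Y=\mathbb R^l$, with closed Euclidean unit balls $B_X$ and $B_Y$. Let $C\subseteq Y$ be a closed convex pointed cone, and fix $e\in\operatorname{int}C$. We write $H$ for the Hausdorff distance and $A_n\xrightarrow{K}A$ for Painlevé–Kuratowski convergence, that is, $\operatorname{Ls}A_n\subseteq A\subseteq\operatorname{Li}A_n$. Lebesgue outer measure is denoted by $\operatorname{meas}$. For $\varepsilon\ge0$ and nonempty $A,B\subseteq Y$, put
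$$A\le^l_\varepsilon B\iff B\subseteq A+C+\varepsilon e,\qquad A\ll^l_\varepsilon B\iff B\subseteq A+\operatorname{int}C+\varepsilon e .$$

By a *problem* $(F,D)$ we mean
$$\text{(SOP)}\qquad \min F(x)\quad\text{subject to}\quad x\in D,$$
where $D\subseteq X$ is nonempty and compact, and $F:D\to2^Y$ has nonempty compact values and is continuous with respect to $H$.

**Definition 2.1** (Han et al. 2020) Let $\varepsilon\ge0$. A point $x\in D$ belongs to

(i) $E_l(\varepsilon,F,D)$ if, for $y\in D$, $F(y)\le^l_\varepsilon F(x)$ implies $F(x)\le^l_\varepsilon F(y)$;

(ii) $W_l(\varepsilon,F,D)$ if, for $y\in D$, $F(y)\ll^l_\varepsilon F(x)$ implies $F(x)\ll^l_\varepsilon F(y)$.

For $\varepsilon=0$, these are the sets of $l$-minimal and weak $l$-minimal solutions.

Let $C^*$ be the dual cone and $S=\{s\in C^*:\langle s,e\rangle=1\}$. This is a compact convex set of dimension $l-1$. For nonempty compact $A,B\subseteq Y$, put
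$$h_A(s)=\min_{z\in A}\langle s,z\rangle,\qquad G(A,B)=\min\{t\in\mathbb R:B+te\subseteq A+C\}.$$
Up to the sign of $e$, $G$ is the scalarizing function of Hernández and Rodríguez-Marín (2007). Its properties below are standard.

**Lemma 2.1** *Let $A,B,B'\subseteq Y$ be nonempty and compact, and let $\kappa>0$ satisfy $\kappa e+B_Y\subseteq C$. Then:*

(i) *$A\le^l_\varepsilon B$ iff $G(A,B)\le-\varepsilon$, and $A\ll^l_\varepsilon B$ iff $G(A,B)<-\varepsilon$;*

(ii) *$G(A,A)=0$ and $G(A,B')\le G(A,B)+G(B,B')$;*

(iii) *$G(A+te,B+t'e)=G(A,B)+t-t'$ and $G(A,B)\le\kappa H(A,B)$;*

(iv) *if $A+C$ is convex, then $G(A,B)=\max_{s\in S}(h_A(s)-h_B(s))$.*

**Proof** The set of admissible $t$ in the definition of $G$ is closed and upward closed. It contains $\kappa H(A,B)$ and is bounded below by $h_A(s)-h_B(s)$ for each $s\in S$. Hence the minimum exists and $G(A,A)=0$. The second equivalence in (i) holds because $B$ is compact and $A+\operatorname{int}C$ is open. Assertion (iv) follows by separation. The other assertions are immediate from the definition. □

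For a problem $(F,D)$, define
$$R(x,y)=G(F(y),F(x)),\qquad x,y\in D.$$
By Lemma 2.1, $R$ is continuous, $R(x,x)=0$ and $R(x,z)\le R(x,y)+R(y,z)$.

**Lemma 2.2** *Let $(F,D)$ be a problem and $\varepsilon\ge0$. Then:*

(i) *$W_l(\varepsilon,F,D)=\{x\in D:R(x,y)\ge-\varepsilon\text{ for all }y\in D\}$;*

(ii) *$E_l(0,F,D)\subseteq E_l(\varepsilon,F,D)\subseteq W_l(\varepsilon,F,D)$;*

(iii) *for each $z\in D$, there is $u\in E_l(\varepsilon,F,D)$ such that $u=z$ or $R(z,u)\le-\varepsilon$.*

**Proof** Since $R(x,y)+R(y,x)\ge0$, the inequalities $R(x,y)<-\varepsilon$ and $R(y,x)\le-\varepsilon$ are incompatible. This gives (i) and the second inclusion in (ii). If $x\in E_l(0,F,D)$, then $R(x,\cdot)\ge0$, which gives the first inclusion.

For (iii), if no $y$ satisfies $R(z,y)\le-\varepsilon$, take $u=z$. Otherwise fix such a $y$. The level sets $\{u\in D:R(x,u)\le0\}$ are compact, so Zorn's lemma yields $u\in E_l(0,F,D)$ with $R(y,u)\le0$. Then $R(z,u)\le-\varepsilon$. □

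**Definition 2.2** Let $(F,D)$ and $(F',D')$ be problems and $\delta>0$. Call $x\in D$ and $x'\in D'$ *partners* if
$$\|x-x'\|\le\delta,\qquad G(F(x),F'(x'))\le\delta,\qquad G(F'(x'),F(x))\le\delta .$$
We call $(F',D')$ a *$\delta$-perturbation* of $(F,D)$ if each point of $D$ and each point of $D'$ has a partner.

For $\varepsilon_0\ge0$, the *modulus of stability* $\omega(\delta)$ of $(F,D)$ at $\varepsilon_0$ is the supremum of the distances
$$H\big(E_l(\varepsilon',F',D'),E_l(\varepsilon_0,F,D)\big)\quad\text{and}\quad H\big(W_l(\varepsilon',F',D'),E_l(\varepsilon_0,F,D)\big)$$
over all $\delta$-perturbations $(F',D')$ and all $\varepsilon'\ge0$ with $|\varepsilon'-\varepsilon_0|\le\delta$. The problem is *stable* at $\varepsilon_0$ if $\omega(\delta)\to0$ as $\delta\to0$, and *$\alpha$-Hölder stable* at $\varepsilon_0$ if $\omega(\delta)=O(\delta^\alpha)$. When $\varepsilon_0$ is not mentioned, it equals $0$.

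**Remark 2.1** If $F$ is defined and Lipschitz on $D\cup D'$, then $\delta$ can be taken to be a constant multiple of $H(D,D')+\sup_{x\in D'}H(F(x),F'(x))$. The set $D'$ may be finite, so discretizations are included. Taking $(F',D')=(F,D)$ and $\varepsilon_0=0$, we also get the error bound
$$d(x,W_l(0,F,D))\le d(x,E_l(0,F,D))\le\omega(\delta),\qquad x\in W_l(\delta,F,D).\tag{1}$$

Following Han et al. (2020), a problem with $F$ defined on $X$ is *extended well-posed* with respect to $\{D_n\}$ if, whenever $\varepsilon_n\to0^+$ and $x_n\in E_l(\varepsilon_n,F,D_n)$, the distance from $x_n$ to $E_l(0,F,D)$ tends to zero along a subsequence.

**Proposition 2.1** *Let $(F,D)$ be stable at $\varepsilon_0$. Then $W_l(\varepsilon_0,F,D)=\operatorname{cl}E_l(\varepsilon_0,F,D)$.*

*Suppose further that $F$ is defined and continuous on $X$, with nonempty compact values. Let $(F_n,D_n)$ be problems such that $\bigcup_nD_n$ is bounded, $D_n\xrightarrow{K}D$ and $\sup_{x\in D_n}H(F_n(x),F(x))\to0$. If $0\le\varepsilon_n\to\varepsilon_0$, then both $E_l(\varepsilon_n,F_n,D_n)$ and $W_l(\varepsilon_n,F_n,D_n)$ converge to $\operatorname{cl}E_l(\varepsilon_0,F,D)$ in the Hausdorff and Painlevé–Kuratowski senses. If $\varepsilon_0=0$, the problem is extended well-posed with respect to $\{D_n\}$.*

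**Proof** The first assertion holds because $(F,D)$ is a $\delta$-perturbation of itself and $W_l(\varepsilon_0,F,D)$ is closed. Boundedness gives $H(D_n,D)\to0$. By the uniform continuity of $F$ on bounded sets, $(F_n,D_n)$ is a $\delta_n$-perturbation of $(F,D)$ for some $\delta_n\to0$ with $\delta_n\ge|\varepsilon_n-\varepsilon_0|$. The remaining assertions follow from $\omega(\delta_n)\to0$. □

**Example 2.1** Let $D=[0,1]$, $C=\mathbb R^2_+$ and $F(x)=\{(0,x)\}$. Then $E_l(0,F,D)=\{0\}$, whereas $E_l(\varepsilon,F,D)=D$ for all $\varepsilon>0$. This linear problem is not stable, and it is not extended well-posed even for $D_n=D$.

We shall use the following theorem of Zalgaller (1972), which extends that of Ewald et al. (1970). Given a convex body in $\mathbb R^n$ and $1\le m<n$, consider the $m$-dimensional subspaces having a translate that lies in a supporting hyperplane and contains a nondegenerate segment of the body. These subspaces form a null set in the Grassmannian.

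**Lemma 2.3** *Let $V\ne\{0\}$ be a finite-dimensional space and $K\subseteq X\times V$ be compact and convex. For a linear map $A:X\to V$, put $\pi_A(x,\varphi)=\varphi+Ax$. For almost every $A$, each boundary point of $\pi_A(K)$ has exactly one preimage in $K$.*

**Proof** Suppose that a boundary point has two preimages. Then a translate of $\ker\pi_A$ lies in a supporting hyperplane of $K$ and contains a nondegenerate segment of $K$. The same is then true for the sum of $K$ and a ball, which is a convex body. Since $A\mapsto\ker\pi_A$ is a smooth parametrization of an open subset of the Grassmannian, the theorem applies. □

## 3 Generic stability without convexity

In this section, we reduce stability to finitely many scalar inequalities at each scale, and then show that a quadratic tilt satisfies them.

Let $0<\rho\le1$. A *$\rho$-cell* is a set $D\cap(b+\frac\rho4B_X)$ with $b\in D$. The set $D$ can be covered by $O(\rho^{-m})$ such cells. For $x\in D$ and nonempty $Z\subseteq D$, put
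$$\sigma(x)=\inf\{R(x,y):y\in D,\ \|y-x\|\ge\rho\},\qquad M(Z)=\sup_{x\in Z}\sigma(x),$$
where $\inf\emptyset=+\infty$. The dependence on $\rho$ is not displayed.

**Lemma 3.1** *Suppose that $D$ is covered by $\rho$-cells $Z$ satisfying $|M(Z)+\varepsilon_0|>3\delta$. Then the modulus at $\varepsilon_0$ satisfies $\omega(\delta)\le2\rho+\delta$.*

**Proof** Let $(F',D')$ and $\varepsilon'$ be as in Definition 2.2, and let $R'$ correspond to $F'$. Write $E=E_l(\varepsilon_0,F,D)$, $E'=E_l(\varepsilon',F',D')$ and $W'=W_l(\varepsilon',F',D')$. For partners $x,x'$ and $y,y'$, the triangle inequality gives
$$|R(x,y)-R'(x',y')|\le2\delta.\tag{2}$$

Let $x$ be either a point of $E$ or a partner of a point of $W'$. By Lemma 2.2 and (2), $\sigma(x)\ge-\varepsilon_0-3\delta$. A cell $Z$ of the cover containing $x$ must therefore satisfy $M(Z)>-\varepsilon_0+3\delta$. Hence there is $z\in Z$ such that, for $u\in D$,
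$$R(z,u)\le-\varepsilon_0+3\delta\quad\Longrightarrow\quad\|u-z\|<\rho.\tag{3}$$
Lemma 2.2(iii) and (3) give $d(z,E)<\rho$.

Let $z'$ be a partner of $z$. By Lemma 2.2(iii), there is $u'\in E'$ with $u'=z'$ or $R'(z',u')\le-\varepsilon'$. In the second case, a partner $u$ of $u'$ satisfies $R(z,u)\le-\varepsilon_0+3\delta$, so (3) applies. In both cases $d(z,E')\le\rho+\delta$.

Since $\|x-z\|\le\rho$, every point of $E$ is within $2\rho+\delta$ of $E'$, and every point of $W'$ is within $2\rho+\delta$ of $E$. As $E'\subseteq W'$, the lemma follows. □

For a family of problems $(F_\theta,D)$, we write $R_\theta$, $\sigma_\theta$, $M_\theta$ and $\omega_\theta$ for the corresponding objects.

**Lemma 3.2** *Let $\Theta$ be a bounded measurable set of parameters in a Euclidean space, and let $p\ge1$. Suppose that, for all $0<\delta\le\rho\le1$ and all $\rho$-cells $Z$,*
$$\operatorname{meas}\{\theta\in\Theta:|M_\theta(Z)+\varepsilon_0|\le3\delta\}\le c\,\delta\rho^{-p}.\tag{4}$$
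*Then, with $c'$ depending only on $c$, $m$ and $D$,*
$$\operatorname{meas}\{\theta\in\Theta:\omega_\theta(\delta)>3\rho\}\le c'\delta\rho^{-m-p},\qquad0<\delta\le\rho\le1.$$
*Moreover, $\omega_\theta(\delta)=O\big((\delta\log^2\delta)^{1/(m+p)}\big)$ as $\delta\to0$, for almost every $\theta\in\Theta$.*

**Proof** For the first assertion, sum (4) over a cover by $O(\rho^{-m})$ cells and use Lemma 3.1. Now take $\rho_k=2^{-k}$ and $\delta_k=k^{-2}2^{-k(m+p)}$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies $\omega_\theta(\delta_k)\le3\cdot2^{-k}$ for all large $k$. If $\delta_{k+1}<\delta\le\delta_k$, then $k\le\log_2(1/\delta)$ and $2^{-k}\le2(\delta(k+1)^2)^{1/(m+p)}$. Since $\omega_\theta$ is nondecreasing, the second assertion follows. □

**Theorem 3.1** *Let $(F,D)$ be any problem and fix $\varepsilon_0\ge0$. For $\theta=(\lambda,v)\in\mathbb R\times X$, put*
$$F_\theta(x)=F(x)+(\lambda\|x\|^2+\langle v,x\rangle)e,$$
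*and let $\omega_\theta$ be the modulus of $(F_\theta,D)$ at $\varepsilon_0$.*

(i) *The problem $(F_\theta,D)$ is stable at $\varepsilon_0$ for all $\theta$ outside a countable union of Lipschitz hypersurfaces.*

(ii) *For each ball $\Theta\subseteq\mathbb R^{m+1}$ there is $c$, depending only on $m$, $D$ and $\Theta$, such that*
$$\operatorname{meas}\{\theta\in\Theta:\omega_\theta(\delta)>3\rho\}\le c\,\delta\rho^{-m-2},\qquad0<\delta\le\rho\le1.$$

(iii) *For almost every $\theta$, we have $\omega_\theta(\delta)=O\big((\delta\log^2\delta)^{1/(m+2)}\big)$. In particular, $(F_\theta,D)$ is $\alpha$-Hölder stable at $\varepsilon_0$ for all $\alpha<1/(m+2)$.*

**Proof** By Lemma 2.1(iii),
$$R_\theta(x,y)=R(x,y)+\lambda(\|y\|^2-\|x\|^2)+\langle v,y-x\rangle .$$
Let $Z$ be a $\rho$-cell with center $b$. The function $\theta\mapsto M_\theta(Z)$ is either identically $+\infty$ or finite and Lipschitz. In the first case the cell imposes no restriction, so consider the second.

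If $x\in Z$ and $\|y-x\|\ge\rho$, then
$$\|y-b\|^2-\|x-b\|^2\ge(3\rho/4)^2-(\rho/4)^2=\rho^2/2.$$
Thus, with $\eta=(1,-2b)$,
$$M_{\theta+t\eta}(Z)\ge M_\theta(Z)+t\rho^2/2,\qquad t\ge0.\tag{5}$$
The closed set $\{\theta:|M_\theta(Z)+\varepsilon_0|\le3\delta\}$ therefore meets each line parallel to $\eta$ in a set of length at most $12\|\eta\|\delta/\rho^2$. Fubini's theorem gives (4) with $p=2$, and Lemma 3.2 yields (ii) and (iii).

By (5) and the Lipschitz property, $\{\theta:M_\theta(Z)=-\varepsilon_0\}$ is a Lipschitz graph over $\eta^\perp$. For each $k$, fix a finite cover of $D$ by $2^{-k}$-cells. If $\theta$ lies on none of the resulting graphs, then Lemma 3.1 gives $\limsup_{\delta\to0}\omega_\theta(\delta)\le2^{1-k}$ for every $k$. This proves (i). □

**Remark 3.1** Proposition 2.1 applies to every nonexceptional tilt in Theorem 3.1(i), however small. In particular, $\operatorname{Ls}E_l(\varepsilon_n,F_\theta,D_n)=\operatorname{cl}E_l(\varepsilon_0,F_\theta,D)$ under its assumptions on $F$, $D_n$ and $\varepsilon_n$. For $\varepsilon_0>0$, this is a generic answer, up to closure, to the question in Remark 3.1 of Han et al. (2020). It also shows that, for these tilts, the inclusion without the closure holds exactly when $E_l(\varepsilon_0,F_\theta,D)$ is closed.

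## 4 Convex problems and Minkowski-affine tilts

In this section, $l\ge2$ and $\varepsilon_0=0$. A problem $(F,D)$ is called *convex* if $D$ is convex and
$$tF(x)+(1-t)F(y)\subseteq F(tx+(1-t)y)+C,\qquad x,y\in D,\ t\in[0,1].$$
Then each $F(x)+C$ is convex, and the functions $f_s(x)=h_{F(x)}(s)$, $s\in S$, are convex on $D$. If $F$ is Lipschitz with respect to $H$, they have a common Lipschitz constant.

**Definition 4.1** Let $K_1,\dots,K_N\subseteq Y$ be nonempty compact convex sets. Put $h_0=1$ and $h_j=h_{K_j}$, regarded as functions on $S$. The family $\{K_j\}$ is

(i) *admissible* if $N\ge3m+2$ and $h_0,\dots,h_N$ are linearly independent;

(ii) *full* if it is admissible and the span of $h_0,\dots,h_N$ contains the restrictions to $S$ of all polynomials of degree at most $2m+2$.

**Lemma 4.1** *Full families exist for all $m$, all $l\ge2$ and all $C$.*

**Proof** The polynomials of degree at most $3m+2$, restricted to $S$, form a space of dimension at least $3m+3$. Each of them becomes concave on $S$ after a large multiple of $\|s\|^2$ is subtracted. Hence this space has a basis consisting of $1$ and of polynomials that are concave on $S$. For such a polynomial $\varphi$, put
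$$z(s)=\nabla\varphi(s)+\big(\varphi(s)-\langle\nabla\varphi(s),s\rangle\big)e,\qquad K=\operatorname{conv}z(S).$$
Then $\langle s',z(s)\rangle\ge\varphi(s')$ for $s,s'\in S$, with equality when $s=s'$. Thus $h_K=\varphi$ on $S$. □

Fix an admissible family and put $\gamma=\max_{x\in D}\|x\|$. For $a=(a_0,\dots,a_N)\in X^{N+1}$, define
$$F_a(x)=F(x)+\langle a_0,x\rangle e+\sum_{j=1}^N\big(\gamma\|a_j\|+\langle a_j,x\rangle\big)K_j.\tag{6}$$
The coefficients of the sets $K_j$ are nonnegative on $D$. The added term is therefore affine in $x\in D$ with respect to Minkowski addition, and its size is $O(\|a\|)$. If $(F,D)$ is convex, then so is $(F_a,D)$, and Lemma 2.1(iv) gives
$$R_a(x,y)=\max_{s\in S}\big(f^a_s(y)-f^a_s(x)\big),\qquad f^a_s(x)=f_s(x)+\sum_{j=0}^Nh_j(s)\langle a_j,x\rangle.\tag{7}$$

By linear independence, we can fix $s_0,\dots,s_N\in S$ such that the matrix $(h_j(s_i))$ is invertible. Put
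$$b_i=\sum_{j=0}^Nh_j(s_i)a_j,\qquad i=0,\dots,N.\tag{8}$$
The vectors $b_i-a_0$ depend only on $a'=(a_1,\dots,a_N)$, and $a'\mapsto(b_i-b_0)_{i=1}^N$ is a linear isomorphism.

**Theorem 4.1** *Let $(F,D)$ be a convex problem with $F$ Lipschitz, and let $\{K_j\}$ be admissible. For each bounded $\Theta\subseteq X^{N+1}$ there is $c$ such that*
$$\operatorname{meas}\{a\in\Theta:\omega_a(\delta)>3\rho\}\le c\,\delta\rho^{-m-1},\qquad0<\delta\le\rho\le1.$$
*For almost every $a$, we have $\omega_a(\delta)=O\big((\delta\log^2\delta)^{1/(m+1)}\big)$. In particular, $(F_a,D)$ is $\alpha$-Hölder stable for all $\alpha<1/(m+1)$.*

**Proof** We may assume that $\Theta=\Theta_0\times\Theta'$, where $\Theta_0\subseteq X$ and $\Theta'\subseteq X^N$ are balls. By Lemma 3.2, it suffices to prove (4) with $p=1$. Below, $c$ denotes constants independent of $\delta$, $\rho$, the cell $Z$ and $a\in\Theta$.

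Let $T=\{(x,y)\in Z\times D:\|y-x\|=\rho\}$. If $T$ is empty, the convexity of $D$ gives $M_a(Z)=+\infty$, and there is nothing to prove. Otherwise put
$$\Delta_i(x,y)=f_{s_i}(y)-f_{s_i}(x)+\langle b_i,y-x\rangle,$$
$$w(a')=\min\Big\{1,\ \frac1\rho\min_{(x,y)\in T}\max_{1\le i\le N}|\Delta_i(x,y)-\Delta_0(x,y)|\Big\}.$$

*Step 1. We show that*
$$\int_{\Theta'}w(a')^{-m-1}\,da'\le c.\tag{9}$$
Let $0<t\le1$. The set $T$ contains a $t\rho$-net with at most $ct^{-2m}$ elements. The functions $\Delta_i-\Delta_0$ are Lipschitz in $(x,y)$, uniformly for $a'\in\Theta'$. Hence, if $w(a')<t$, some element $(x,y)$ of the net satisfies
$$|\Delta_i(x,y)-\Delta_0(x,y)|\le ct\rho,\qquad i=1,\dots,N.$$
Since $\|y-x\|=\rho$, these inequalities confine each of the $N$ vectors $b_i-b_0$ to a slab of width $2ct$ determined by $(x,y)$. Therefore
$$\operatorname{meas}\{a'\in\Theta':w(a')<t\}\le ct^{N-2m}.$$
As $N-2m>m+1$, this proves (9).

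*Step 2. For fixed $a'\in\Theta'$ with $w=w(a')>0$, we show that*
$$\operatorname{meas}\{a_0\in\Theta_0:|M_a(Z)|\le3\delta\}\le c\,w^{-m-1}\delta/\rho.\tag{10}$$
In this step we index $R$, $\sigma$ and $M$ by $a_0\in X$ alone. The function
$$\bar f(y)=\frac1{N+1}\sum_{i=0}^N\big(f_{s_i}(y)+\langle b_i-a_0,y\rangle\big)$$
does not depend on $a_0$. It is convex and $c$-Lipschitz on $D$, so it has a convex $c$-Lipschitz extension to $X$. Choose a subgradient $\xi_x\in cB_X$ at each $x\in Z$.

The maximum of $N+1$ numbers exceeds their mean by at least $1/(N+1)$ times their range. With $\beta=w/(2N+2)$, it follows from (7) that
$$R_{a_0}(x,y)\ge\max_i\Delta_i(x,y)\ge\langle\xi_x+a_0,y-x\rangle+2\beta\rho,\qquad(x,y)\in T.$$
The function $R_{a_0}(x,\cdot)$ is convex and vanishes at $x$. A positive lower bound at distance $\rho$ therefore persists at larger distances, and so
$$\|a_0+\xi_x\|\le\beta\quad\Longrightarrow\quad\sigma_{a_0}(x)\ge\beta\rho.\tag{11}$$

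Choose a $\beta$-net $\mathcal P$ of $\{-\xi_x:x\in Z\}$ with at most $c\beta^{-m}$ points, and put $Z_u=\{x\in Z:\|u+\xi_x\|\le\beta\}$ for $u\in\mathcal P$. Then $M_{a_0}(Z)=\max_{u\in\mathcal P}M_{a_0}(Z_u)$. Thus the set in (10) is covered by the sets
$$U_u=\{a_0\in\Theta_0:|M_{a_0}(Z_u)|\le3\delta\}.$$

Suppose that both $v$ and $(1-t)v+tu$ belong to $U_u$, where $0\le t\le1$. For each $x\in Z_u$, the function $a_0\mapsto\sigma_{a_0}(x)$ is concave, being an infimum of affine functions. Using (11) and taking the supremum over $x\in Z_u$, we obtain
$$3\delta\ge M_{(1-t)v+tu}(Z_u)\ge(1-t)M_v(Z_u)+t\beta\rho\ge-3\delta+t\beta\rho .$$
Hence $t\le6\delta/(\beta\rho)$. Each ray issuing from $u$ therefore meets $U_u$ in a set of diameter at most $c\delta/(\beta\rho)$. Polar coordinates about $u$ give $\operatorname{meas}U_u\le c\delta/(\beta\rho)$. Summing over $\mathcal P$ proves (10).

Finally, (9), (10) and Fubini's theorem give (4) with $p=1$. □

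Theorem 4.1 shows that, for almost every tilt, the minimal solutions are dense among the weak minimal solutions. For full families the two sets coincide. To prove this, we replace each value $F(x)$ by a finite-dimensional convex set of majorants of $h_{F(x)}$. The touching polynomials used below are a classical device from moment problems. A related reduction of set optimization problems to finitely many points appears in Eichfelder et al. (2022).

**Theorem 4.2** *Let $(F,D)$ be a convex problem and let $\{K_j\}$ be full. Then, for almost every $a$,*
$$\{y\in D:F_a(y)\le^l_0F_a(x)\}=\{x\}\qquad\text{for all }x\in W_l(0,F_a,D).$$
*In particular, $E_l(0,F_a,D)=W_l(0,F_a,D)$ for almost every $a$.*

**Proof** Let $V=\operatorname{span}\{h_0,\dots,h_N\}$, with any norm, and put
$$\mathcal K=\{(x,\varphi)\in D\times V:\varphi(s)\ge f_s(x)\text{ for all }s\in S\},\qquad\pi_a(x,\varphi)=\varphi+\sum_{j=0}^N\langle a_j,x\rangle h_j.$$
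The sets $\mathcal K_n=\{(x,\varphi)\in\mathcal K:\|\varphi\|\le n\}$ are compact and convex. For almost every $a$, the conclusion of Lemma 2.3 holds for all of them. Fix such an $a$ and let $x\in W_l(0,F_a,D)$.

For each $\eta>0$, the compact convex sets $\{y\in D:f^a_s(y)\le f^a_s(x)-\eta\}$, $s\in S$, have empty intersection by (7). By Helly's theorem, some $m+1$ of them have empty intersection. Letting $\eta\to0$ and using the compactness of $S$, we find distinct $t_1,\dots,t_k\in S$, with $k\le m+1$, such that $\max_i(f^a_{t_i}(y)-f^a_{t_i}(x))\ge0$ on $D$. Separation gives weights $\mu_i\ge0$ with sum $1$ such that
$$\sum_i\mu_if^a_{t_i}(y)\ge\sum_i\mu_if^a_{t_i}(x),\qquad y\in D.\tag{12}$$

We claim that there is $\varphi\in V$ with $(x,\varphi)\in\mathcal K$ and $\varphi(t_i)=f_{t_i}(x)$ for all $i$. Choose $z_i\in F(x)$ with $\langle t_i,z_i\rangle=f_{t_i}(x)$. Put $\Pi_i(s)=\prod_{j\ne i}\|s-t_j\|^2$, and let $\ell_i$ be the first-order Taylor polynomial of $\langle\cdot,z_i\rangle/\Pi_i$ at $t_i$. Near $t_i$, the polynomial $\varphi_0=\sum_j\Pi_j\ell_j$ satisfies
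$$\varphi_0(s)=\langle s,z_i\rangle+O(\|s-t_i\|^2).$$
Since $\langle s,z_i\rangle\ge f_s(x)$ and $S$ is compact, the polynomial
$$\varphi(s)=\varphi_0(s)+c\prod_{j=1}^k\|s-t_j\|^2$$
majorizes $f_s(x)$ on $S$ when $c$ is large. Its degree is at most $2m+2$, which proves the claim.

Consider the nonzero linear functional $\mu(\psi)=\sum_i\mu_i\psi(t_i)$ on $V$. For $(y,\psi)\in\mathcal K$, inequality (12) gives
$$\mu(\pi_a(y,\psi))\ge\sum_i\mu_if^a_{t_i}(y)\ge\sum_i\mu_if^a_{t_i}(x)=\mu(\pi_a(x,\varphi)).$$
Thus $\pi_a(x,\varphi)$ is a boundary point of $\pi_a(\mathcal K_n)$ for all large $n$.

Now let $F_a(y)\le^l_0F_a(x)$ and put $\psi=\varphi+\sum_j\langle a_j,x-y\rangle h_j$. By (7), $(y,\psi)\in\mathcal K$. Moreover, $\pi_a(y,\psi)=\pi_a(x,\varphi)$. Uniqueness of the preimage in $\mathcal K_n$, for large $n$, gives $y=x$. □

Theorems 4.1 and 4.2 and Proposition 2.1 yield the following result, which requires neither strictness of $F$ nor convexity of the sets $D_n$.

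**Corollary 4.1** *Let $F$ be continuous on $X$ with nonempty compact values. Assume that $(F,D)$ is a convex problem, that $F$ is Lipschitz on $D$, and that $\{K_j\}$ is full. Then almost every $a$ has the following property. For all uniformly bounded nonempty compact sets $D_n\xrightarrow{K}D$ and all $0\le\varepsilon_n\to0$,*
$$E_l(\varepsilon_n,F_a,D_n)\xrightarrow{K}E_l(0,F_a,D),\qquad W_l(\varepsilon_n,F_a,D_n)\xrightarrow{K}E_l(0,F_a,D),$$
*and the tilted problem is extended well-posed with respect to $\{D_n\}$.*

**Example 4.1** Let $m\ge2$, let $D$ be any convex body, and let $F\equiv\{0\}$. For each $a$, the linear function $f^a_{s_0}$ is constant on some nondegenerate segment of $D$. Hence $F_a$ is never strictly natural quasi $C$-convex in the sense of Han et al. (2020), since that property forces each $f^a_s$ to be strictly quasiconvex. Nevertheless, for a full family, the conclusions of Theorem 4.1 and Corollary 4.1 hold for almost every $a$.

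## 5 Optimality of the exponents

In this section, we show that larger exponents fail already in the error bound (1), where only the tolerance is perturbed. We use the sequences
$$n_k=2^{k!},\qquad N_k=n_k^m,\qquad t_k=k/N_k.$$
Note that $k$, $2^k$ and $n_{k-1}$ are all of the form $n_k^{o(1)}$.

**Theorem 5.1** *Let $D=[0,1]^m$, $C=\mathbb R^{2m+2}_+$ and $e=(1,\dots,1)$. Let $\nu$ be a Borel probability measure on a bounded subset of $C^2(D)$. There is a single-valued Lipschitz mapping $F$ such that, for $\nu$-almost every $q$, the problem $(F+qe,D)$ is not $\alpha$-Hölder stable for any $\alpha>1/(m+2)$.*

**Proof** After scaling, we may assume that the gradients and Hessians of all $q$ have norm at most $1$. For single-valued $F$,
$$R_q(x,y)=\max_i(F_i(y)-F_i(x))+q(y)-q(x).$$

*Step 1. Construction.* For each $k\ge1$, divide $[2^{-k},2^{1-k}]^m$ into $N_k$ cubes of side $4r_k$, where $r_k=2^{-k-2}/n_k$. Let $e_1$ be the first coordinate vector of $X$. To a cube with center $c$ and side $4r$, attach a number $\lambda_c\in[-1,1]$, to be chosen later, and a *block* $I\cup\{y^+,y^-\}$, where
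$$I=\{x_\tau=c+\tau re_1:|\tau|\le1/4\},\qquad y^\pm=c\pm re_1.$$
Regard $\{0\}$ as one more block, with $c=0$ and $r=0$. The union $D_0$ of all blocks is compact, and distinct blocks satisfy
$$\|c-c'\|_\infty\ge2(r+r').\tag{13}$$

Define $F=(g_+,g_-,u)$ on $D_0$, with $u$ taking values in $\mathbb R^{2m}$, by $F(0)=0$ and
$$g_\pm(x_\tau)=\lambda_cr^2(1-\tau^2)\pm4r\tau(1\mp\tau),\qquad g_\pm(y^\pm)=0,\qquad g_\mp(y^\pm)=-4r,$$
$$u(x_\tau)=(m+3)(c,-c),\qquad u(y^\pm)=(m+3)(c,-c)-4r(1,\dots,1).$$
The components of $F$ are uniformly Lipschitz on the blocks. By (13), they are $L$-Lipschitz on $D_0$ for some $L$. Extend each component to an $L$-Lipschitz function on $D$, and add $(L+2)d(\cdot,D_0)$ to it.

If $y\notin D_0$ and $z$ is a nearest point of $D_0$, then $R_q(y,z)<0$, and so $R_q(x,y)\ge R_q(x,z)$ for all $x$. Thus all weak minimal solutions lie in $D_0$, and it suffices to test points of $D_0$ in Lemma 2.2(i).

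*Step 2. Analysis of one block.* Let $x\in I$. If $y$ lies in another block, then (13) gives
$$R_q(x,y)\ge(m+3)\|c-c'\|_\infty-4r'-\|y-x\|\ge0.$$
Along $I$, the $\tau$-derivative of $g_+$ exceeds $r$, and that of $g_-$ is less than $-r$. Hence $g_++q$ increases and $g_-+q$ decreases. It follows that $R_q(x,y)\ge0$ for $y\in I$ as well.

Since $|g_\pm|\le2r$ on $I$, we have
$$A_\pm(\tau):=R_q(x_\tau,y^\pm)=q(y^\pm)-q(x_\tau)-g_\pm(x_\tau).$$
The function $A_+$ decreases and $A_-$ increases. They agree at
$$\tau_*=\frac{q(y^+)-q(y^-)}{8r}\in[-1/4,1/4].$$
Define $\Lambda_c(q)$ by
$$\frac{1+\tau_*}2q(y^+)+\frac{1-\tau_*}2q(y^-)-q(x_{\tau_*})=\Lambda_c(q)\,r^2(1-\tau_*^2).$$
This number does not depend on $\lambda_c$, is continuous in $q$, and satisfies $|\Lambda_c(q)|\le1/2$ by Taylor's formula. Averaging $A_+$ and $A_-$ with the same weights gives
$$A_+(\tau_*)=A_-(\tau_*)=(\Lambda_c(q)-\lambda_c)\,r^2(1-\tau_*^2).$$

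Suppose that a block of level $k$ satisfies
$$0<\lambda_c-\Lambda_c(q)\le t_k.\tag{14}$$
Then $\min\{A_+,A_-\}<0$ for all $\tau$, so $I$ contains no weak minimal solution. On the other hand, $x_{\tau_*}\in W_l(\delta_k,F+qe,D)$ with $\delta_k=t_kr_k^2$. Its distance from $D_0\setminus I$ is at least $3r_k/4$. By (1),
$$\omega_q(\delta_k)\ge3r_k/4=n_k^{-1+o(1)},\qquad\delta_k=n_k^{-(m+2)+o(1)}.\tag{15}$$

*Step 3. Choice of the numbers $\lambda_c$.* Choose them independently and uniformly in $[-1,1]$. For fixed $q$, the probability that no block of level $k$ satisfies (14) is $(1-t_k/2)^{N_k}\le\exp(-k/2)$. Hence, almost surely, (14) holds at all large levels. By Fubini's theorem, there is one choice of the $\lambda_c$ for which this is true for $\nu$-almost every $q$. The conclusion follows from (15). □

**Theorem 5.2** *Let $l\ge2$, let $C$ be arbitrary, and let $\{K_j\}$ be any admissible family. There is a convex problem $(F,D)$ with $F$ Lipschitz and $D=[-2,2]^m$ such that, for almost every $a$ in a neighborhood of $0$, the problem $(F_a,D)$ is not $\alpha$-Hölder stable for any $\alpha>1/(m+1)$.*

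**Proof** We take $F(x)=\{g(x)e\}$, where $g:X\to\mathbb R$ is a convex function to be constructed. Put
$$P_a=-\operatorname{conv}\Big\{\sum_{j=0}^Nh_j(s)a_j:s\in S\Big\}.$$
By (7),
$$R_a(x,y)=\max_{p\in P_a}\big(g(y)-g(x)-\langle p,y-x\rangle\big).\tag{16}$$
The set $P_a$ contains the points $-b_i$ of (8), so it has nonempty interior for almost every $a$. For small $a$, it lies in $(-1,1)^m$.

*Step 1. Points just outside $P_a$.* In this proof, put $r_k=1/(kn_k)$. At each level $k$, choose $N_k$ points uniformly in $[-1,1]^m$, all choices being independent. Let $\Gamma_k$ consist of those whose distance from every other point of level $k$ exceeds $2r_k$. For a fixed convex body $P\subseteq(-1,1)^m$, consider the event that some $c\in\Gamma_k$ satisfies
$$0<d(c,P)\le t_k,\qquad d(c,\Gamma_1\cup\dots\cup\Gamma_{k-1})\ge r_{k-1}.\tag{17}$$

The shell $(P+t_kB_X)\setminus P$ has volume at least a positive constant times $t_k$, and it lies in the cube for large $k$. Since $N_kt_k=k$, it contains a point of level $k$ with probability tending to $1$. Condition on the index and position of the first such point. For large $k$, all other points still have uniformly bounded densities. The probability that this point is not in $\Gamma_k$, or violates the second condition in (17), is therefore
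$$O(N_kr_k^m+N_{k-1}r_{k-1}^m)=o(1).$$
Thus (17) has probability tending to $1$, and so it almost surely holds for infinitely many $k$. By Fubini's theorem, we can fix the sets $\Gamma_k$ so that, for almost every small $a$, (17) holds with $P=P_a$ for infinitely many $k$.

*Step 2. Construction of $g$.* Put
$$\varphi_k(u)=\tfrac12\|u\|^2-\tfrac12\sum_{c\in\Gamma_k}(r_k-\|u-c\|)_+^2,\qquad\psi=\sum_{k\ge1}2^{-k}\varphi_k,$$
and let $g$ be the convex conjugate of $\psi$.

The balls $c+r_kB_X$, $c\in\Gamma_k$, are disjoint. On each of them, $\varphi_k(u)$ equals $\langle c,u\rangle+r_k\|u-c\|$ plus a constant. Outside them it equals $\frac12\|u\|^2$, and it is $C^1$ across their boundaries. Hence $\varphi_k$ is convex, and
$$\partial\varphi_k(u)\subseteq u+r_kB_X\quad(u\in X),\qquad\partial\varphi_k(c)=c+r_kB_X\quad(c\in\Gamma_k).\tag{18}$$
Moreover, $\nabla\varphi_k$ is $(1/\eta)$-Lipschitz along any segment at distance at least $\eta\in(0,1]$ from $\Gamma_k$. Since $\psi-\frac12\|\cdot\|^2$ is bounded, $g$ is finite and convex on $X$, and hence Lipschitz on $D$.

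*Step 3. Approximate solutions far from the solution set.* Let $k$ be large and let $c\in\Gamma_k$ satisfy (17) with $P=P_a$. Choose $x_i\in\partial\varphi_i(c)$ with $x_k=c$, and put $x=\sum_i2^{-i}x_i$. By (18), the ball $x+2^{-k}r_kB_X$ lies in $\partial\psi(c)\cap\operatorname{int}D$. On this ball, $g$ is affine with gradient $c\notin P_a$. Separating $c$ from $P_a$ and using (16), we see that no interior point of the ball is weakly minimal. Thus
$$d(x,W_l(0,F_a,D))\ge2^{-k}r_k=n_k^{-1+o(1)}.\tag{19}$$

Choose $p\in P_a$ with $\|p-c\|\le t_k$, and choose $x_i'\in\partial\varphi_i(p)$. We have $g(x)=\langle x,c\rangle-\psi(c)$ and $g(y)\ge\langle p,y\rangle-\psi(p)$. Hence (16) gives, for all $y\in D$,
$$-R_a(x,y)\le\psi(p)-\psi(c)-\langle x,p-c\rangle\le t_k\sum_i2^{-i}\|x_i'-x_i\|.$$
For $i\ge k$, (18) gives $\|x_i'-x_i\|\le t_k+2r_k$. For $i<k$, the segment $[c,p]$ stays at distance at least $r_{k-1}/2$ from $\Gamma_i$, so $\|x_i'-x_i\|\le2t_k/r_{k-1}$. Therefore $x\in W_l(\delta_k,F_a,D)$, where
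$$\delta_k=t_k\big(t_k+2r_k+2t_k/r_{k-1}\big)=n_k^{-(m+1)+o(1)}.$$
By (1) and (19), $\omega_a(\delta_k)\ge\delta_k^{1/(m+1)+o(1)}$ for infinitely many $k$. This proves the theorem. □

## References

Beier R, Vöcking B (2006) Typical properties of winners and losers in discrete optimization. SIAM J Comput 35:855–881

Borwein JM, Preiss D (1987) A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans Am Math Soc 303:517–527

Eichfelder G, Quintana E, Rocktäschel S (2022) A vectorization scheme for nonconvex set optimization problems. SIAM J Optim 32:1184–1209

Ewald G, Larman DG, Rogers CA (1970) The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika 17:1–20

Gutiérrez C, Miglierina E, Molho E, Novo V (2016) Convergence of solutions of a set optimization problem in the image space. J Optim Theory Appl 170:358–371

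Hamada N, Hayano K, Ichiki S, Kabata Y, Teramoto H (2020) Topology of Pareto sets of strongly convex problems. SIAM J Optim 30:2659–2686

Han Y (2026) Cone sequential compactness, weak minimal point sets, and applications to set optimization problems. arXiv:2612.31957

Han Y, Huang NJ (2017) Well-posedness and stability of solutions for set optimization problems. Optimization 66:17–33

Han Y, Zhang K, Huang NJ (2020) The stability and extended well-posedness of the solution sets for set optimization problems via the Painlevé–Kuratowski convergence. Math Meth Oper Res 91:175–196

Hernández E, Rodríguez-Marín L (2007) Nonconvex scalarization in set optimization with set-valued maps. J Math Anal Appl 325:1–18

Ioffe AD, Lucchetti RE, Revalski JP (2004) Almost every convex or quadratic programming problem is well posed. Math Oper Res 29:369–382

Karuna, Lalitha CS (2019) External and internal stability in set optimization. Optimization 68:833–852

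Mulmuley K, Vazirani UV, Vazirani VV (1987) Matching is as easy as matrix inversion. Combinatorica 7:105–113

Rocca M (2021) Genericity of well-posed vector optimization problems. arXiv:2106.00361

Sauer T, Yorke JA, Casdagli M (1991) Embedology. J Stat Phys 65:579–616

Stegall C (1978) Optimization of functions on certain subsets of Banach spaces. Math Ann 236:171–176

Xu YD, Li SJ (2014) Continuity of the solution set mappings to a parametric set optimization problem. Optim Lett 8:2315–2327

Yu J (1992) Essential weak efficient solution in multiobjective optimization problems. J Math Anal Appl 166:230–235

Zalgaller VA (1972) k-dimensional directions singular for a convex body F in Rⁿ (in Russian). Zap Nauchn Sem LOMI 27:67–72. English translation: J Soviet Math 3 (1975):437–441
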